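# Efficiency equivalent semidefinite sets of nearly optimal order for linear programming with two or three criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple objective linear programs with $p\in\{2,3\}$ criteria and a nonempty bounded set of efficient outcomes. If there are $N$ efficient extreme outcomes, all in $\{0,\dots,H\}^p$, we show that the efficient outcomes are reproduced exactly by one semidefinite constraint of order $O(N^{1/4}H^\eta)$, for every fixed $\eta>0$. For arbitrary real data with efficient outcomes in the unit cube, accuracy $\varepsilon$ is reached with order $O(\varepsilon^{-(p-1)/8-\eta})$. The latter bound also holds for uniformly curved fronts with up to nine criteria. The exponents $1/4$ and $(p-1)/8$ cannot be lowered, and linear formulations need at least twice these exponents in the worst case.

*Mathematics Subject Classification.* 90C29, 90C22, 52A27.

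*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, semidefinite lift, positive semidefinite rank.

## 1. Introduction

The efficient set of a multiple objective linear program can have very many faces, even with two criteria. One therefore looks for a smaller problem with the same efficient solutions, or at least the same efficient outcomes. Kim [14] obtains one by discarding the constraints that are active at no efficient point. Benson [2] and Gallagher and Saleh [11] construct an efficiency equivalent polyhedron in the outcome space. In both approaches the reduced set is given by its facets or vertices. If an error $\varepsilon$ is allowed, $O(\varepsilon^{-(p-1)/2})$ facets or vertices suffice for $p$ criteria [6], [8]. This rate is sharp, and outer approximation attains it [1].

Another way to reduce the size is to admit auxiliary variables [3], [21], and with them a semidefinite constraint [12]. How much this can save is already a difficult question for a polygon with $N$ vertices. Linear formulations may need $\Omega(N^{1/2})$ inequalities [10]. Shitov [20] showed that $O(N^{2/3})$ suffice, and $O(N^{1/2})$ suffice for polygons inscribed in a circle [15]; see also [4]. For semidefinite formulations, Gouveia, Robinson and Thomas [13] proved that generic polygons need order $(2N)^{1/4}$. Briët, Dadush and Pokutta [5] proved the bound $\Omega((N/\log N)^{1/4})$ for some lattice polygons with coordinates $O(N^2)$, and asked whether it is tight. We know of no earlier upper bound for all such polygons with an exponent below those given by linear formulations.

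In this paper we determine the semidefinite exponent for two and three criteria. Every lattice polygon or 3-polytope with $N$ vertices and polynomially bounded coordinates has a semidefinite description of order $N^{1/4+o(1)}$. Thus the bound of [5] has the right exponent. Every convex body in the unit cube of $\mathbb R^p$, $p\in\{2,3\}$, has an $\varepsilon$-approximation of order $\varepsilon^{-(p-1)/8-o(1)}$. Under a curvature assumption this optimal rate extends to $p\le 9$, and for larger $p$ we obtain an exponent below $(p-1)/6$. We do not settle exact descriptions without a bound on the data, general fronts with $p\ge4$, or the optimal exponent for curved fronts with $p\geq 10$.

The construction shares factors between distant groups of facets, an idea due to Shitov [20] and to Kwan, Sauermann and Zhao [15]. We do this at all scales at once. The resulting errors are removed by interpolating between two addresses one digit at a time, and each interpolation step costs only a Euclidean norm constraint. The lower bounds follow the rounding argument of [19], [10], [5].

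## 2. Efficiency and efficiency equivalent semidefinite sets

We write $e=(1,\dots,1)$, $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\mathbb S^r_+$ for the cone of positive semidefinite $r\times r$ matrices. Consider the problem

$$\text{(VP)}\qquad \max\ Cx,\quad x\in X,$$

where $X\subseteq\mathbb R^n$ is a polyhedron and $C$ is a $p\times n$ matrix. We always assume that the efficient set $X_E$ is nonempty and that $CX_E$ is bounded. Then $P=\operatorname{conv}(CX_E)$ is a polytope, whose vertices are the *efficient extreme outcomes*. Every feasible point is dominated by an efficient one, so

$$CX-\mathbb R^p_+=P-\mathbb R^p_+. \tag{1}$$

**Definition 2.1.** A set $Q\subseteq\mathbb R^p$ is a *semidefinite set of order $r$* if, for some affine subspace $\mathcal L$,
$$Q=\{y:\ (y,A)\in\mathcal L\text{ for some }A\in\mathbb S^r_+\}.$$
It is a *linear set of order $r$* if $\mathcal L$ can be chosen to allow only diagonal $A$.

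In particular, every linear image of a polyhedron with $r$ inequalities is a linear set of order $r$.

**Definition 2.2.** Let $\varepsilon\ge0$. A set $Q$ is *$\varepsilon$-efficiency equivalent* to $Y\subseteq\mathbb R^p$ if
$$Y-\mathbb R^p_+\ \subseteq\ Q-\mathbb R^p_+\ \subseteq\ Y-\mathbb R^p_++\varepsilon e .$$
For (VP) we take $Y=CX$. When $\varepsilon=0$ we say *efficiency equivalent*. In that case $Q$ and $Y$ have the same nondominated points.

A *slack matrix* of a polytope lists the values, at its vertices, of affine functions $f_j$ whose inequalities $f_j\ge0$ define the polytope in its affine hull.

**Theorem 2.1.** *Let $\eta>0$. Let $P$ be a polytope of dimension at most three with $N$ vertices. Suppose that $P$ has a slack matrix whose positive entries lie in $[1/H,1]$, or that its vertices lie in $\{0,\dots,H\}^3$, where $H\ge1$. Then $P$ is a semidefinite set of order at most $c_\eta N^{1/4}H^\eta$.*

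*Consequently, if $p\le3$ and* (VP) *has $N$ efficient extreme outcomes, all in $\{0,\dots,H\}^p$, then* (VP) *has an efficiency equivalent semidefinite set of this order.*

All polygons sufficiently near the regular $N$-gon satisfy the first hypothesis with $H=O(N^2)$. So the exponent of [13] is attained by some generic polygons.

**Theorem 2.2.** *Let $p\in\{2,3\}$, $\eta>0$ and $0<\varepsilon\le1/2$. For every nonempty compact convex $P\subseteq[0,1]^p$ there is a semidefinite set $Q$ of order at most $c_\eta\varepsilon^{-(p-1)/8-\eta}$ with $P\subseteq Q\subseteq P+\varepsilon\mathbb B$.*

*Consequently, every problem* (VP) *with $CX_E\subseteq[0,1]^p$ has an $\varepsilon$-efficiency equivalent semidefinite set of this order.*

A *$\Gamma$-curved front* in $\mathbb R^p$ is the graph $Y_g$ of a $C^2$ function $g:[0,1]^{p-1}\to\mathbb R$ whose Hessian has all its eigenvalues in $[-\Gamma,-1/\Gamma]$.

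**Theorem 2.3.** *Let $p\ge2$, $k=p-1$, $\eta>0$ and $0<\varepsilon\le1/2$. Every $\Gamma$-curved front in $\mathbb R^p$ has an $\varepsilon$-efficiency equivalent semidefinite set of order at most $c_{p,\Gamma,\eta}\,\varepsilon^{-\beta-\eta}$, where*
$$\beta=\frac k8\quad\text{if }p\le9,\qquad \beta=\frac{k^2}{6k+16}\quad\text{if }p\ge9 .$$

**Theorem 2.4.**

(i) *For $p\in\{2,3\}$ and every large $N$, some problem* (VP) *with at most $N$ efficient extreme outcomes, all in $\{0,\dots,N^2\}^p$, has no efficiency equivalent semidefinite set of order less than $c(N/\ln N)^{1/4}$.*

(ii) *For $p\ge2$ and every small $\varepsilon>0$, there are a problem* (VP) *with $CX\subseteq[0,1]^p$ and a $3(p-1)$-curved front, neither of which has an $\varepsilon$-efficiency equivalent semidefinite set of order less than $c_p\,\varepsilon^{-(p-1)/8}(\ln\frac1\varepsilon)^{-1/4}$.*

(iii) *For linear sets,* (i) *and* (ii) *hold with the squares of these bounds.*

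*Here $c$ and $c_p$ are positive constants.*

There is also a version in the decision space, for any number of criteria.

**Corollary 2.1.** *Let $n\le3$, and let the cone $C_0=\{x:Cx\ge0\}$ be pointed with nonempty interior. Suppose that $X$ has $N$ efficient vertices, all in $\{0,\dots,H\}^n$. Then some polytope $Q$ with $Q_E=X_E$ is a semidefinite set of order at most $c_\eta N^{1/4}H^\eta$.*

*Proof.* Since $C$ is injective, $X_E$ is bounded. Put $Q=\operatorname{conv}X_E$. Then $Q\subseteq X\subseteq Q-C_0$, and these inclusions give $Q_E=X_E$ by [14, Proposition 2.1]. Apply Theorem 2.1 to $Q$. □

For a nonnegative matrix $S$, let $\operatorname{psd}S$ be the least $r$ such that $S(u,v)=\operatorname{tr}(A_uB_v)$ with all $A_u,B_v\in\mathbb S^r_+$. We use the following standard facts [9].

- The quantity $\operatorname{psd}$ is subadditive, and submultiplicative under entrywise products.
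- It is unchanged by transposition, positive scaling, and the addition of zero rows or columns. Hence it is subadditive over a partition into submatrices.
- We have $\operatorname{psd}S\le t$ if $S(u,v)=\langle\phi_u,\psi_v\rangle$ with $\phi_u,\psi_v\in\mathbb R^t_+$. This holds in particular if $S$ has at most $t$ distinct rows.

Let us recall how factorizations are related to semidefinite sets.

**Proposition 2.1** (see [21], [12], [13]). *Let $y^i$ be finitely many points and $f_j$ finitely many affine functions, with $S(i,j)=f_j(y^i)\ge0$.*

(i) *Some semidefinite set of order $\operatorname{psd}S$ contains all $y^i$ and satisfies all $f_j\ge0$.*

(ii) *If a semidefinite set of order $r$ has these two properties, then $S$ has a factorization of order $r+1$. For a linear set the factors can be taken diagonal.*

*Proof.* For (i), take the set of $y$ such that some $A\succeq0$ satisfies $f_j(y)=\operatorname{tr}(AB_j)$ for all $j$.

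For (ii), pass to the smallest face of the cone containing all feasible $A$, so that Slater's condition holds. Conic duality gives $f_j(y)=\operatorname{tr}(AB_j)+\lambda_j$ on the affine space of the description, with $B_j\succeq0$ and $\lambda_j\ge0$. Evaluate this identity at lifts of the points $y^i$. □

Theorems 2.1–2.3 are proved in Section 4, and Theorem 2.4 in Section 5.

## 3. Procedure for constructing semidefinite factorizations

A *rectangle* is the product of a set of rows and a set of columns. A *system of blocks* is a family of rectangles whose row sets are pairwise disjoint and whose column sets are pairwise disjoint.

We describe partitions into rectangles by *protocols*. One player holds a row and another holds a column. They alternately send bits, each depending on the sender's input and on the earlier bits. A protocol of length $\ell$ partitions the matrix, according to the transcript, into at most $2^\ell$ rectangles, called its *leaves*.

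Suppose each block in a system has a protocol of length $\ell$. These protocols can be run *simultaneously*, still with length $\ell$. Each player follows the protocol of the block containing that player's input, and sends zeros if there is none. A leaf then meets each block in the leaf of that block's protocol with the same transcript.

**Definition 3.1.** Let $\kappa_0\ge0$ and $c\ge1$. A nonnegative matrix is *$(\kappa_0,c)$-separable* if the following holds for all $R\ge16$ and $\delta>0$. Every submatrix with entries at most $\delta$ has a protocol of length at most $c\ln\ln R$ such that each leaf has a system of at most $cR^{\kappa_0}$ blocks, with entries at most $c\delta/R$ inside the blocks and greater than $\delta/R$ outside them.

**Theorem 3.1.** *Let $S$ be a $(\kappa_0,c)$-separable matrix of rank at most $D$, with $N$ columns or $N$ rows, whose positive entries lie in $[1/H,1]$. Let $\kappa\ge4$, $\kappa>\kappa_0$ and $\eta>0$. Then*
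$$\operatorname{psd}S=O(N^\rho H^\eta),\qquad \rho=\frac{\kappa}{3\kappa+4},$$
*where the constant depends only on $D,\kappa_0,c,\kappa,\eta$.*

We need two lemmas.

**Lemma 3.1.** *Let $T$ be a matrix of rank at most $D$, and let $\delta>0$.*

(i) *If all entries lie in $[-\delta,\delta]$, then $T(u,v)=\delta\langle\alpha_u,\beta_v\rangle$ with $\alpha_u,\beta_v\in[-1,1]^D$.*

(ii) *If all entries lie in $[\theta\delta,\delta]$ with $\theta>0$, then $T(u,v)=\langle\phi_u,\psi_v\rangle$, where the $\phi_u$ are probability vectors in $\mathbb R^t$, $\psi_v\in[0,2\delta]^t$, and $t$ depends only on $D$ and $\theta$.*

*Proof.* (i) Among the rows choose a basis of the row space spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

(ii) Divide $[-1,1]^D$ into equal cubes of side at most $\theta/D$. Write $\alpha_u$ as a convex combination of the vertices $z$ of its cube. For each such vertex, $\delta\langle z,\beta_v\rangle$ is within $\theta\delta$ of $T(u,v)$, so it lies in $[0,2\delta]$. Index the coordinates of $\phi_u$ and $\psi_v$ by the vertices that are used. □

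The next lemma uses the Schur complement description of Euclidean balls. For a single ball see [17], and for related square-root savings see [16].

**Lemma 3.2.** *Let the rows and columns of $W$ carry labels from a set of size $s$. Suppose that the entries of $W$ lie in $[-1,1]$ and vanish whenever the two labels differ. Suppose also that each label is carried by at most $m$ distinct columns. Then, for $\Lambda\ge1$,*
$$\operatorname{psd}(\Lambda+W)\le3\big(s+\sqrt{ms}+m/\Lambda^2\big).$$
*The same holds with rows in place of columns.*

*Proof.* Put $q=\max\{1,\lfloor\min(\Lambda^2,\sqrt{m/s})\rfloor\}$ and $g=\lceil m/q\rceil$. Index the distinct columns by triples $(a,l,t)$, where $a$ is the label, $l\le q$ and $t\le g$.

For a row $u$, let $Z_u$ be the $sq\times g$ matrix with entry $W(u,(a,l,t))/\Lambda$ in position $((a,l),t)$. Unused triples give zero. Each column of $Z_u$ has at most $q\le\Lambda^2$ nonzero entries, so it has norm at most one. Hence there is a nonnegative diagonal matrix $\Delta_u$ such that $Z_u^TZ_u+\Delta_u$ has unit diagonal, and
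$$A_u=\begin{pmatrix}\mathrm{Id}&Z_u\\ Z_u^T&Z_u^TZ_u+\Delta_u\end{pmatrix}\succeq0 .$$

For $v=(a,l,t)$, let $z_v$ have a one in position $(a,l)$ of the first part, a one in position $t$ of the second part, and zeros elsewhere. Then $z_v^TA_uz_v=2+2W(u,v)/\Lambda$. This gives a factorization of $\Lambda+W$ of order
$$g+sq\le1+2\max(m/\Lambda^2,\sqrt{ms})+\max(s,\sqrt{ms}).\qquad\square$$

*Proof of Theorem 3.1.* By transposition we may assume that $S$ has $N$ columns. Put $K=6D+16$. Fix $R\ge16K$ with $4(cR^{\kappa_0}+1)\le R^\kappa$. One more lower bound on $R$, depending only on the parameters of the theorem, is imposed at the end. Put $L=\lfloor\ln H/\ln R\rfloor+1$.

The procedure has two phases. Phase I partitions $S$ into rectangles and gives addresses to their rows and columns. Phase II factors each rectangle.

### Phase I

At stage $j\in\{0,\dots,L\}$ we have a partition of $S$ into rectangles. Each rectangle has its own integers $b_1,\dots,b_j\le R^\kappa$, and its own scales $\delta_0=1,\delta_1,\dots,\delta_j$ with $R\le\delta_{i-1}/\delta_i\le R^2$.

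Each row $u$ of the rectangle has an *address* $(u_1,\dots,u_j)$ with $u_i\in\{1,\dots,b_i\}$, and so does each column $v$. Write $u\sim_iv$ if the first $i$ digits agree. A *node of depth $i$* consists of all rows and columns with a given prefix of length $i$. We maintain three properties in each rectangle.

- **(A)** If $0\le i\le j$ and $u\sim_iv$, then $S(u,v)\le\delta_i$.
- **(B)** If $1\le i\le j$, $u\sim_{i-1}v$ and $u_i\ne v_i$, then $S(u,v)\ge K\delta_i$.
- **(C)** Each node of depth $j$ has at most $N_j=2^jN/(b_1\cdots b_j)$ columns.

They hold at stage $0$. To pass to stage $j+1$, perform the following steps simultaneously in all nodes of depth $j$.

*Step 1.* Run the protocol of Definition 3.1 with $\delta_j$ and $R/K$ in place of $\delta$ and $R$. In each leaf, every node has at most $cR^{\kappa_0}$ blocks. Its entries are at most $cK\delta_j/R$ inside these blocks and exceed $K\delta_j/R$ outside them.

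*Step 2.* In each block write $S=(cK\delta_j/R)\langle\alpha_u,\beta_v\rangle$ by Lemma 3.1(i). The players send the coordinates of $\alpha_u$ and $\beta_v$ to within $1/(8cKD)$. In each resulting leaf, all entries of all blocks, in all nodes, are within $\delta_j/(4R)$ of one number determined by the transcript.

If that number is at most $3\delta_j/(4R)$, put $\delta_{j+1}=\delta_j/R$ and keep the blocks. Otherwise all entries inside nodes are at least $\delta_j/(2R)$. In that case put $\delta_{j+1}=\delta_j/(2KR)$ and discard all blocks.

In either case, the entries of a node are at most $\delta_{j+1}$ inside its blocks and at least $K\delta_{j+1}$ outside them.

*Step 3.* Divide the columns of each node into groups: one for each block, and one for the remaining columns. Let $a^*$ be the least integer with $2^{a^*}\ge cR^{\kappa_0}+1$. If the column belongs to a group of size $\nu$, its holder sends
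$$a=\min\{a^*,\lfloor\log_2(N_j/\nu)\rfloor\}.$$
In a leaf with value $a$, each node retains fewer than $2^{a+1}$ nonempty groups, each of size at most $N_j/2^a$. Put $b_{j+1}=2^{a+1}\le R^\kappa$.

In each node, number the retained groups from $1$. The new digit of a column is the number of its group. A row receives the number of the group of its block if there is such a retained group, and receives $b_{j+1}$ otherwise. Properties (A), (B) and (C) now hold at stage $j+1$.

The three steps have total length $O(\ln\ln R)$, with a constant independent of $R$. So stage $L$ has at most $(\ln R)^{c'L}$ rectangles, where $c'$ is independent of $R$. In each nonempty rectangle, (C) gives
$$M:=b_1\cdots b_L\le2^LN. \tag{2}$$
Since $\delta_L<1/H$, property (A) gives $S(u,v)=0$ whenever $u\sim_Lv$.

### Phase II

Fix one rectangle, and denote the restriction of $S$ to it again by $S$. Implied constants may now depend on $R$, and products of matrices indexed by $(u,v)$ are entrywise. Let $J_i(u,v)$ be $1$ if $u_i\ne v_i$ and $0$ otherwise. Then $\operatorname{psd}J_i\le R^\kappa$.

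**Lemma 3.3.** *Let $0\le j\le L$. Let $E$ have rank at most $\tau$ and entries in $[-1,1]$, with $E(u,v)=0$ whenever $u\sim_jv$. Then*
$$E+\sum_{i=1}^j\Big(2+\frac{R^{j-i}}L\Big)J_i \tag{3}$$
*is nonnegative and has a factorization of order $O(L^{\kappa+1}M^\rho)$. The constant may also depend on $\tau$.*

*Proof.* Put $\sigma=4\rho-1=(\kappa-4)/(3\kappa+4)$, so that $0\le\sigma\le\rho$. Let $w$ be the least positive integer with $R^w\ge2\tau^2L$. Let $h$ be the largest integer in $[0,j-w]$ such that $\prod_{h<i\le j-w}b_i\ge M^\sigma$, and put $h=0$ if there is none.

Call the digits in positions $h+1,\dots,j$ the *label* of a row or column. The number of labels satisfies
$$s=\prod_{h<i\le j}b_i\le R^{\kappa(w+1)}M^\sigma=O(L^\kappa M^\sigma).$$
Let $I(u,v)$ be $1$ if the labels agree and $0$ otherwise.

Write $E(u,v)=\langle\alpha_u,\beta_v\rangle$ with vectors in $[-1,1]^\tau$. For each possible prefix $a$ of length $j$, let $\Pi(a)$ be the orthogonal projection onto the span of the $\alpha_u$ whose rows have prefix $a$. It fixes these vectors. By hypothesis it annihilates every $\beta_v$ whose column has prefix $a$. Therefore
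$$E(u,v)=\beta_v^T\big(\Pi(u_1,\dots,u_j)-\Pi(v_1,\dots,v_j)\big)\alpha_u. \tag{4}$$

Interpolate between the two prefixes by $a^i=(u_1,\dots,u_i,v_{i+1},\dots,v_j)$. For $1\le i\le h$ and $1\le l,l'\le\tau$ put
$$W_{ill'}(u,v)=\tfrac12I(u,v)\big(\Pi(a^i)-\Pi(a^{i-1})\big)_{ll'},\qquad \mu_{ll'}(u,v)=(\beta_v)_l(\alpha_u)_{l'} .$$
The entries of $W_{ill'}$ lie in $[-1,1]$, and $W_{ill'}=J_iW_{ill'}$. If the labels agree, then $a^h$ is the prefix of $u$, while $a^0$ is always the prefix of $v$. So (4) telescopes to
$$EI=2\sum_{i,l,l'}\mu_{ll'}W_{ill'}.$$

Put $\Lambda_i=R^{j-i}/(2\tau^2L)$. For $i\le h$ we have $\Lambda_i\ge R^{j-w-i}\ge1$. Up to nonnegative multiples of the $J_i$, the matrix (3) equals
$$(E+2)(1-I)+2\Big(\sum_{h<i\le j}J_i-(1-I)\Big)+2\sum_{i\le h}\sum_{l,l'}J_i\big(\Lambda_i+\mu_{ll'}W_{ill'}\big). \tag{5}$$

The first term is nonnegative with $\operatorname{psd}=O(s)$, because Lemma 3.1(ii) applies to $E+2$ and the matrix $1-I$ has at most $s$ distinct rows. The second term is nonnegative and has at most $s$ distinct rows.

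For a summand of the third term, omit the indices and use
$$\Lambda+\mu W=\frac{1+\mu}2(\Lambda+W)+\frac{1-\mu}2(\Lambda-W).$$
We have $\operatorname{psd}(1\pm\mu)\le2$, by the identity
$$2(1\pm xy)=(1+x)(1\pm y)+(1-x)(1\mp y).$$
It remains to bound $\operatorname{psd}(\Lambda_i\pm W_{ill'})$.

For a fixed label, a row of $W_{ill'}$ is determined by $u_1,\dots,u_i$, and a column is determined by $v_i,\dots,v_h$. Put
$$m_1=\prod_{i'<i}b_{i'},\qquad m_2=\prod_{i<i'\le h}b_{i'},\qquad m_0=\min(m_1,m_2).$$
Then Lemma 3.2 applies with $m=b_im_0=O(m_0)$. Since $h\ge i\ge1$, the choice of $h$ gives
$$m_1m_2M^\sigma\le M,\qquad m_2M^\sigma\le\prod_{i<i'\le j-w}b_{i'}\le\Lambda_i^\kappa .$$
Consequently $m_0\le M^{(1-\sigma)/2}$, and
$$\sqrt{m_0s}=O\big(L^{\kappa/2}M^{(1+\sigma)/4}\big)=O(L^{\kappa/2}M^\rho),$$
$$\frac{m_0}{\Lambda_i^2}\le m_0^{1-2/\kappa}M^{-2\sigma/\kappa}\le M^{(1-\sigma)/2-(1+\sigma)/\kappa}=M^\rho .$$
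So each summand has $\operatorname{psd}=O(L^\kappa M^\rho)$. There are at most $\tau^2L$ summands, which proves the lemma. □

We return to the factorization of $S$.

*Step 1. Local models.* By (A) and Lemma 3.1(i), on each node of depth $j$ we can write $S=\delta_j\langle\alpha^j_u,\beta^j_v\rangle$ with vectors in $[-1,1]^D$. Use zero vectors if $j=L$, or if the node has no rows or no columns. Each row and each column belongs to exactly one node of depth $j$. So we may define, for *all* pairs,
$$S_j(u,v)=\delta_j\langle\alpha^j_u,\beta^j_v\rangle .$$
Then $S_0=S$, $S_L=0$, $|S_j|\le D\delta_j$, and $S_j=S$ whenever $u\sim_jv$.

Put $K'=5(D+3)$ and $G_j=S_j-S_{j+1}-K'\delta_{j+1}J_{j+1}$. Then
$$S=\sum_{j=0}^{L-1}G_j+K'\sum_{i=1}^L\delta_iJ_i. \tag{6}$$
Let $u\sim_jv$. If $u_{j+1}=v_{j+1}$, then $G_j(u,v)=0$. Otherwise (A), (B) and the equality $K-D-K'=1$ give
$$R^{-2}\delta_j\le\delta_{j+1}\le G_j(u,v)\le\delta_j .$$

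*Step 2. Shared factors.* Fix a node of depth $j$ and a digit $b$. Apply Lemma 3.1(ii) to $G_j$ on the rows of the node with $u_{j+1}=b$ and the columns of the node with $v_{j+1}\ne b$. The rank is at most $2D+1$, so one constant $t$ serves for all nodes and digits. Extend the column factors by zero to the columns with $v_{j+1}=b$.

Use a separate set of $t$ coordinates for each digit $b$, but the *same* coordinates for all nodes. We obtain probability vectors $\phi_u$ and vectors $\psi_v\in[0,2\delta_j]^{tb_{j+1}}$ such that $F_j(u,v)=\langle\phi_u,\psi_v\rangle$ equals $G_j(u,v)$ whenever $u\sim_jv$. On all pairs $0\le F_j\le2\delta_j$, and $\operatorname{psd}F_j=O(1)$.

*Step 3. Correction.* The error $E_j=G_j-F_j$ has rank $O(1)$ and vanishes whenever $u\sim_jv$. Since $D+K'\le R$, we also have $|E_j|\le(D+3)\delta_j$. By Lemma 3.3, the matrix
$$\widehat E_j=E_j+(D+3)\delta_j\sum_{i\le j}\Big(2+\frac{R^{j-i}}L\Big)J_i$$
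is nonnegative and has $\operatorname{psd}\widehat E_j=O(L^{\kappa+1}M^\rho)$.

Since $\delta_jR^{j-i}\le\delta_i$ for $j\ge i$,
$$(D+3)\sum_{j=i}^{L-1}\delta_j\Big(2+\frac{R^{j-i}}L\Big)\le5(D+3)\delta_i=K'\delta_i .$$
Hence (6) becomes
$$S=\sum_jF_j+\sum_j\widehat E_j+\sum_i\lambda_iJ_i\qquad\text{with all }\lambda_i\ge0.$$
The rectangle therefore has a factorization of order $O(L^{\kappa+2}M^\rho)$.

Summing over the rectangles of Phase I and using (2), the original matrix satisfies
$$\operatorname{psd}S=O\big(L^{\kappa+2}\,(2(\ln R)^{c'})^L\,N^\rho\big).$$
Choose $R$ so large that $2(\ln R)^{c'}\le R^{\eta/2}$. Since $R^L\le RH$, the bound is $O(N^\rho H^\eta)$. This proves Theorem 3.1. □

## 4. Separable matrices and proofs of the upper bounds

We recall Matoušek's shallow cutting lemma in dimension three. It was applied to point–halfspace incidences by Chan and Har-Peled [7].

**Proposition 4.1** (see [18]). *Let $m$ nonvertical planes in general position in $\mathbb R^3$ be given, and let $1\le q\le m$. The points lying strictly above at most $q$ of the planes can be covered by $O(m/q)$ possibly unbounded simplices, the interior of each of which meets at most $q$ planes.*

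Discard the simplices whose interiors contain no such point. For each of the others, list the planes that meet its interior or lie below it. This gives $O(m/q)$ *lists*, each of at most $2q$ planes, with the following property. If a point lies on no plane and above at most $q$ planes, then one list contains all the planes below it. Indeed, the point can be moved within its cell of the arrangement into the interior of a simplex. By reflection, the same holds with "above" and "below" exchanged.

**Lemma 4.1.** *Let $0\le d\le3$, $m\ge16$ and $\theta>0$. Let $U$ be a family of at most $m$ points of $\mathbb R^d$, of diameter at most one. Let $F$ be a family of at most $m$ affine functions that are nonnegative on $U$ and satisfy $|\nabla f|\le m\theta$.*

*Then the matrix $(f(u))$ has a protocol of length $O(\ln\ln m)$ such that each leaf has a system of blocks, with entries at most $2\cdot5^d\theta$ inside the blocks and greater than $\theta$ outside them.*

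*Proof.* We use induction on $d$. The column player first says whether $|\nabla f|\le\theta$. If so, use the single block $U\times\{f:\min_Uf\le\theta\}$, whose entries are at most $2\theta$. This also settles $d=0$.

Otherwise the column player sends the integer $a$ with $2^a\theta<|\nabla f|\le2^{a+1}\theta$. Regard the sets $\{f\le\theta\}$ as halfspaces of $\mathbb R^3$. Enlarge and perturb them slightly, without changing which points of $U$ they contain, so that their boundary planes are nonvertical, are in general position and avoid $U$. The column player says whether the halfspace is an upper or a lower one. Let $F_1$ be the resulting class of columns.

*Lists.* Given $F_i$, put $\mathcal N_i(u)=\{f\in F_i:f(u)\le\theta\}$. Apply Proposition 4.1 to $F_i$ with $q=1,2,4,\dots$ and with $q=|F_i|$. We obtain $O(m)$ lists of total size $O(|F_i|\ln m)$. Each row with $\mathcal N_i(u)\ne\emptyset$ can be assigned to a list that contains $\mathcal N_i(u)$ and has size $O(|\mathcal N_i(u)|)$.

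At least half of the members of $F_i$ lie in only $O(\ln m)$ lists. Remove them to obtain $F_{i+1}$. After $O(\ln m)$ rounds nothing remains. The column player sends the round $i$ in which $f$ is removed.

*Disjoint blocks.* Number the lists of round $i$. The product of the pairwise differences of the numbers of the lists containing $f$ has $O(\ln^3m)$ prime factors. So these numbers are distinct modulo some prime $\pi=O(\ln^4m)$, which the column player sends. The row player sends the residue modulo $\pi$ of the number of the list assigned to $u$, or says that there is no such list.

In a leaf, each list with the transmitted residue defines a block, consisting of the rows assigned to it and the columns belonging to it. These blocks form a system, and $f(u)>\theta$ outside them.

*Reduction of the dimension.* For each row assigned to a list, $\mathcal N_i(u)$ is at least a fixed fraction of that list. By random sampling, the list has a subset of size $O(\ln m)$ that meets all these sets. The row player sends the position in this subset of a member $f^*$ of $\mathcal N_i(u)$.

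Now each block has one function $f^*$ with $0\le f^*(u)\le\theta$ on all its rows, and $|\nabla f|\le2|\nabla f^*|$ for all its columns. Let $\bar u$ be the orthogonal projection of $u$ onto the hyperplane $\{f^*=0\}$. Then $|f(u)-f(\bar u)|\le2\theta$, so
$$f(u)\le f(\bar u)+2\theta\le f(u)+4\theta .$$
Apply the induction hypothesis, simultaneously in all blocks, to the points $\bar u$, the functions $f+2\theta$ restricted to the hyperplane, and the threshold $5\theta$. Inside the new blocks, $f(u)\le2\cdot5^{d-1}\cdot5\theta$. Outside them, $f(u)>\theta$. Every message has length $O(\ln\ln m)$. □

**Proposition 4.2.** *There is an absolute constant $c$ such that every nonnegative matrix $(f(u))$, whose rows are points of $\mathbb R^3$ and whose columns are affine functions, is $(3,c)$-separable.*

*Proof.* Take a submatrix $S$ with entries at most $\delta$, and scale so that $\delta=1$. Use barycentric coordinates with respect to a simplex of largest volume spanned by its rows in their affine hull. The rows then lie in $[-1,1]^3$, and all coefficients of the columns lie in $[-1,1]$.

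Round coordinates and coefficients toward zero to multiples of $1/R$, and add $7/R$ to each function. We obtain a matrix $S'$ of the same kind with $S\le S'\le S+14/R$. It has at most $(2R+1)^3$ distinct rows and $(2R+1)^4$ distinct columns.

After the points are scaled to diameter at most one, the gradients have norm at most $6$. Apply Lemma 4.1 to the distinct rows and columns of $S'$, with $m=\lceil(2R+1)^4\rceil$ and $\theta=15/R$. Inside the blocks $S\le3750/R$, and outside them $S>1/R$. In each leaf, at most $(2R+1)^3$ blocks contain a row. □

Proposition 4.2 and Theorem 3.1, with $D=\kappa=4$, give
$$\operatorname{psd}S\le c_\eta N^{1/4}H^\eta \tag{7}$$
for every such matrix with $N$ rows and positive entries in $[1/H,1]$.

*Proof of Theorem 2.1.* Under the first hypothesis, apply (7) and Proposition 2.1(i) to the slack matrix, working in the affine hull of $P$.

Under the second, delete coordinates that are affine functions of the others on $P$, so that $P$ is full-dimensional. The slacks can be taken to be determinants, of order at most three, of differences of vertices. They are integers between $0$ and $6H^3$. Divide by $6H^3$ and use the first case with $\eta/3$.

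The assertion about (VP) follows from (1). □

*Proof of Theorem 2.2.* By [6], there is a polytope $P'\subseteq P$ with $N=O(\varepsilon^{-(p-1)/2})$ vertices such that $P\subseteq P'+\varepsilon\mathbb B$. By compactness, there are finitely many unit vectors $w$ such that the inequalities
$$f_w(y):=\max_{z\in P'}\langle w,z\rangle+\varepsilon-\langle w,y\rangle\ge0$$
imply $y\in P'+2\varepsilon\mathbb B$.

The values of the $f_w$ at the vertices of $P'$ lie in $[\varepsilon,3]$. By (7) and Proposition 2.1(i), there is a semidefinite set $Q_0$ of order $O(\varepsilon^{-(p-1)/8-\eta})$ with $P'\subseteq Q_0\subseteq P'+2\varepsilon\mathbb B$.

The set $Q=Q_0+\varepsilon[-1,1]^p$ has order larger by at most $2p$, and $P\subseteq Q\subseteq P+4\varepsilon\mathbb B$. Replace $\varepsilon$ by $\varepsilon/4$. The assertion about (VP) again follows from (1). □

*Proof of Theorem 2.3.* Let $U$ be the grid of mesh $h=1/\lceil\varepsilon^{-1/2}\rceil$ in $[0,1]^k$. For $u,v\in U$ put
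$$S(u,v)=g(v)+\langle\nabla g(v),u-v\rangle-g(u).$$
This matrix has rank at most $k+2$ and $O(\varepsilon^{-k/2})$ rows, and
$$\frac{|u-v|^2}{2\Gamma}\le S(u,v)\le\frac\Gamma2|u-v|^2. \tag{8}$$
So the ratio of any two positive entries is $O(1/\varepsilon)$.

We check that $S$ is $(k/2,c)$-separable, with $c$ depending on $k$ and $\Gamma$. In a nonempty submatrix with entries at most $\delta$, all rows lie in a ball of radius $\sqrt{2\Gamma\delta}$. They therefore meet $O(R^{k/2})$ half-open grid cubes of side $t=\sqrt{2\Gamma\delta/R}$.

The row player sends the integer coordinates, modulo $3$, of the cube containing $u$. Each cube with these residues defines a block, consisting of the rows in it and the columns in it or in a neighbouring cube. These blocks form a system. By (8), the entries are at most $4k\Gamma^2\delta/R$ inside the blocks and exceed $\delta/R$ outside them.

Apply Theorem 3.1, after scaling $S$, with $\kappa$ slightly larger than $\max(4,k/2)$. For a suitable choice of this $\kappa$ and of the parameter $\eta$ in that theorem, we get $\operatorname{psd}S=O(\varepsilon^{-\beta-\eta})$.

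By Proposition 2.1(i), some semidefinite set $Q_0$ of this order contains the points $(u,g(u))$, $u\in U$, and lies below the tangent planes at these points. Add the $2k$ constraints $u\in[0,1]^k$, and put $\omega=k\Gamma h^2/2$. By Taylor's formula, the minimum of these tangent planes is at most $g+\omega$ on the cube. Also, interpolation from the vertices of any grid cell gives a value at least $g-\omega$. Hence $Q_0+(0,\dots,0,\omega)$ is $2\omega$-efficiency equivalent to $Y_g$. Since $2\omega\le k\Gamma\varepsilon$, rescaling $\varepsilon$ completes the proof. □

**Remark.** These theorems bound the order of the semidefinite constraint. Its affine equations may be dense, and the constants obtained are large. We claim no improvement in running time.

## 5. An example

We give a family of problems that proves Theorem 2.4. Let $k=p-1$, let $q$ be a large integer, and let $u^1,\dots,u^N$ be the $N=(q+1)^k$ points of $\{0,1/q,\dots,1\}^k$. Put
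$$y^i=(u^i,\,1-|u^i|^2/k),\qquad w^i=(2u^i/k,\,1).$$

Fix a smooth function $\chi\ge0$ on $\mathbb R^k$ that vanishes for $|u|\ge1/2$. Choose it with $\chi(0)=\lambda\in(0,1)$, $\nabla\chi(0)=0$, and all Hessian eigenvalues in $[-1,1]$. For a nonempty proper subset $\Omega$ of $\{1,\dots,N\}$, define
$$X_\Omega=\operatorname{conv}\{y^i:i\in\Omega\},\qquad g_\Omega(u)=1-\frac1k\Big(|u|^2+q^{-2}\sum_{j\notin\Omega}\chi\big(q(u-u^j)\big)\Big).$$

We consider (VP) with $X=X_\Omega$ and $C$ the identity. The graph $Y_\Omega$ of $g_\Omega$ is a $3k$-curved front. It contains $y^i$ for $i\in\Omega$, so $X_\Omega\subseteq Y_\Omega-\mathbb R^p_+$.

*Proof of Theorem 2.4.* Put $\varepsilon_q=\lambda/(4kq^2)$ and
$$f_j(y)=\tfrac12\big(\langle w^j,y^j-y\rangle-\varepsilon_q\big).$$
The coefficients of $f_j$ lie in $[-1,1]$, and $f_j(y^j)=-\gamma$ with $\gamma=\varepsilon_q/2$.

Let $j\notin\Omega$. By concavity and $w^j\ge0$, we have $\langle w^j,y^j-y\rangle\ge4\varepsilon_q$ on $Y_\Omega-\mathbb R^p_+$. Moreover $\langle w^j,e\rangle\le3$. So if $Q$ is $\varepsilon_q$-efficiency equivalent to $X_\Omega$ or to $Y_\Omega$, then $Q-\mathbb R^p_+$ contains $y^i$ for $i\in\Omega$ and satisfies $f_j\ge0$ for $j\notin\Omega$.

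Suppose that for every $\Omega$ there is such a semidefinite set $Q$ of order at most $r$. By Proposition 2.1(ii),
$$f_j(y^i)=\operatorname{tr}(A_iB_j)\qquad(i\in\Omega,\ j\notin\Omega),$$
with factors of order $t=r+p+1$. Restrict to the range of $\sum_iA_i$, apply a congruence making this sum the identity there, and pad with zeros. Then $0\preceq A_i\preceq\mathrm{Id}$ and $\operatorname{tr}B_j\le(p+1)N$.

Put $T=p+1+t^2$. Define $\xi^j\in\mathbb R^T$ by
$$\langle\xi^j,(1,y,A)\rangle=f_j(y)-\operatorname{tr}(AB_j).$$
Its entries have absolute value at most $(p+1)N$. Among the $\xi^j$, $j\notin\Omega$, choose a basis $\Xi$ of their span with the largest volume. Every such $\xi^j$ is a combination of the at most $T$ members of $\Xi$, with coefficients in $[-1,1]$. Consider
$$\Phi(y)=\min_{0\preceq A\preceq\mathrm{Id}}\ \max_{\xi\in\Xi}\ |\langle\xi,(1,y,A)\rangle| .$$

For $i\in\Omega$, the choice $A=A_i$ gives $\Phi(y^i)=0$. For $i\notin\Omega$, we have $\langle\xi^i,(1,y^i,A)\rangle\le-\gamma$ for all $A\succeq0$, and therefore $\Phi(y^i)\ge\gamma/T$.

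Rounding the entries of $\Xi$ to multiples of $\gamma/(3T^2)$ changes each $\Phi(y^i)$ by at most $\gamma/(3T)$. So the rounded vectors determine $\Omega$, and
$$2^N-2\le\big(O(T^2N/\gamma)\big)^{T^2}.$$
Since $1/\gamma=O(N^2)$, this forces $T^2\ge c_pN/\ln N$. Thus, after decreasing $c_p$, we have $r\ge c_p(N/\ln N)^{1/4}$ for large $q$. For linear sets all the matrices are diagonal. We can then take $T=p+1+t$, which gives the square of this bound.

For (ii), take the largest $q$ with $\varepsilon_q\ge\varepsilon$. Then $N$ is of order $\varepsilon^{-k/2}$.

For (i), take $k=1$ and multiply $X_\Omega$ by $q^2$. Its at most $N=q+1$ vertices then lie in $\{0,\dots,N^2\}^2$, and exact equivalence is preserved by this scaling. For $p=3$, add a criterion that is identically zero.

The bound for linear sets gives (iii) in the same way. □
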